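# Tight Bounds for Polynomial Policies in Two-stage Adjustable Robust Packing

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage adjustable robust packing problems with $m$ constraints and $n$ recourse variables, where the recourse matrix lies in a compact convex set of non-negative matrices. We determine, up to polylogarithmic factors, the worst-case performance of polynomial policies of every degree. For $m^5\le n\le m^{O(1)}$, the worst-case ratio between the adjustable optimum and the best policy of degree $D$ is
$$\tilde\Theta\left(1+\frac{m}{(D+1)^2}+\sqrt{\frac{m}{D+1}}\right).$$
The gain over a static policy is therefore quadratic in the degree up to degree $m^{1/3}$, and much slower afterwards. Up to that degree, dividing the uncertainty set into polynomially many convex pieces improves the worst case by at most a polylogarithmic factor. If $n$ is unrestricted, the ratio becomes $\tilde\Theta(m/(D+1))$ for $D\le m$. The upper bounds establish the existence of policies, not efficient algorithms for finding them.

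**Keywords** Robust optimization · Adaptive optimization · Polynomial decision rules

## 1 Introduction

Resources must often be committed before the requirements of the tasks that use them are known. Stochastic optimization describes such requirements by a probability distribution (see Shapiro et al. [24]). Robust optimization describes them by a set and protects against its worst element (see Ben-Tal et al. [6]). In the adjustable model of Ben-Tal et al. [8], some decisions may wait until the data are observed. Those decisions form a policy, and a basic question is how complicated a good policy has to be.

We address this question for the two-stage problem
$$
\begin{aligned}
z_{\mathsf{AR}}=\sup\ & c^Tx+\inf_{B\in\mathcal U}d^Ty(B)\\
& Ax+By(B)\le h,\quad y(B)\in\mathbb R^n_+\qquad\forall B\in\mathcal U,\\
& x\ge0 .
\end{aligned}\tag{1.1}
$$
Here $c,d,h\ge0$, the matrix $A$ is arbitrary, and $\mathcal U\subseteq\mathbb R_+^{m\times n}$ is compact and convex. We assume $m\ge2$ and $0<z_{\mathsf{AR}}<\infty$. In resource allocation, $h$ lists the capacities and column $j$ of $B$ lists the uncertain requirements of task $j$.

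The simplest policies are static, meaning that $y$ is constant. Bertsimas et al. [11] characterize their performance, which is a factor $m$ from optimal in the worst case. Awasthi et al. [2] obtain polylogarithmic guarantees for sets that are column-wise and constraint-wise, and show that (1.1) is $\Omega(\log n)$-hard to approximate.

There are two standard ways to enrich a static policy. The first is to divide $\mathcal U$ into pieces, as proposed by Bertsimas and Caramanis [9]. Kedad-Sidhoum et al. [20] and Kurtz [21] study the convergence of this approach and the number of pieces it needs. The work closest to ours is that of El Housni and Goyal [17]. They prove that polynomially many static pieces cannot bring the approximation bound for (1.1) down to $m^{1-\epsilon}$.

The second way is to let $y$ be an affine or polynomial function of the data (see Bertsimas et al. [12], Bampou and Kuhn [4], Xu and Hanasusanto [25]). For covering problems with an uncertain right-hand side, Bertsimas and Goyal [10] show that the worst-case ratio of affine policies is essentially $\sqrt m$, and Ben-Tal et al. [7] analyze piecewise affine policies. We know of no corresponding bounds, as a function of the degree, for problem (1.1).

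### 1.1 Our contributions

A *policy of degree $D$ with $p$ pieces* consists of convex sets $\mathcal U_1,\dots,\mathcal U_p$ with union $\mathcal U$, and maps $y^1,\dots,y^p$ whose coordinates are polynomials of total degree at most $D$ in the entries of $B$. Each $y^l$ must be feasible on $\mathcal U_l$, with a common $x$. The objective is the worst value over all pieces. Let $z_{D,p}$ be the supremum of this objective. Let $\mathcal R_{D,p}(m,n)$ be the supremum of $z_{\mathsf{AR}}/z_{D,p}$ over instances with $m$ constraints and at most $n$ recourse variables. Define
$$\Phi(m,D)=1+\frac{m}{(D+1)^2}+\sqrt{\frac m{D+1}} .$$

Our main result is that, for all $D\ge0$ and $n\ge m^5$,
$$\Omega\left(\frac{\Phi(m,D)}{\log^2m}\right)\le\mathcal R_{D,1}(m,n)\le O\big(\Phi(m,D)\log^{20}m\,\log^2n\big).$$
For polynomial $n$, and ignoring logarithms, this gives the following values.

| Degree | $O(1)$ | $m^{1/4}$ | $m^{1/3}$ | $m^{1/2}$ | $m$ |
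|---|---|---|---|---|---|
| Worst-case ratio | $m$ | $m^{1/2}$ | $m^{1/3}$ | $m^{1/4}$ | $1$ |

For $D+1\le m^{1/3}$, the lower bound holds with $p$ pieces, at the loss of a factor $\log 2p$. Thus the conclusion of [17], that polynomially many pieces do not help significantly, extends from degree zero to all these degrees. We also show that on every instance a piecewise affine policy is at most four times better than a piecewise static policy with the same convex pieces. Finally, some dependence on $n$ is necessary: with exponentially many columns, the ratio is $\tilde\Theta(m/(D+1))$ for $D\le m$.

Most of the work is in the upper bound. The policy starts from one fixed allocation and cancels some tasks after seeing $B$. To achieve a ratio of about $\alpha$, it samples about $m/\alpha^2$ loaded constraints and applies a precomputed repair for the sample. We construct repairs that change very little when a constraint is added. The unsampled constraints then need only small corrections, which polynomials of degree about $\sqrt{m/\alpha}$ can switch on. The two lower bounds show that neither cost can be avoided.

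**Outline.** Section 2 collects facts about static solutions and polynomials. Section 3 constructs the policy. Section 4 proves the lower bounds and the main result.

## 2 Preliminaries: static solutions and polynomials

We write $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors, and $H_n=1+\frac12+\dots+\frac1n$. The *load* of row $i$ under $y$ is $(By)_i$.

Fix a feasible $x$, put $r=h-Ax\ge0$, and let
$$Q=\inf_{B\in\mathcal U}\sup\{d^Ty: By\le r,\ y\ge0\}.$$
Since $c^Tx\ge0$, upper bounds on the ratio follow from policies that approximate $Q$. We may assume $Q>0$, and we delete the columns with $d_j=0$.

Let $J_0$ be the set of columns that can have a positive entry in a row with $r_i=0$. By convexity, a single $B^0\in\mathcal U$ has such an entry in every column of $J_0$. A vector feasible for $(1-\epsilon)B+\epsilon B^0$ vanishes on $J_0$, and $1-\epsilon$ times it is feasible for $B$. Hence deleting $J_0$ does not change $Q$. The rows with $r_i=0$ are then zero, and we give them capacity one.

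After rescaling, we may therefore assume in all upper bounds that $r=\mathbf 1$, $d=\mathbf 1$ and $Q=1$. Weak duality gives
$$B\in\mathcal U,\quad\mu\ge0,\quad B^T\mu\ge\mathbf 1\quad\Longrightarrow\quad\|\mu\|_1\ge1.\tag{2.1}$$

The first lemma provides one allocation that can be repaired statically for any single aggregated constraint. It is a change-of-density statement in the spirit of Maurey's factorization theorems [22].

**Lemma 1 (Base allocation)** *There is a probability vector $\nu$ on $[n]$ with the following property. For all $\mu\in\mathbb R^m_+$ and $\phi>0$, there is $J\subseteq[n]$ with $\nu(J)\le\phi$ and*
$$\sum_{j\notin J}\nu_j(B^T\mu)_j\le\frac{5H_n^2\|\mu\|_1}{\phi}\qquad\forall B\in\mathcal U.$$

*Proof* For nonempty $J$, let $\kappa(J)$ be the infimum of $\sqrt{\|\mu\|_1}$ over pairs $B\in\mathcal U$, $\mu\ge0$ with $B^T\mu\ge1$ on $J$. It is finite because $Q<\infty$.

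Suppose that pairs $(B^t,\mu^t)$ serve sets that cover $[n]$. Put $\kappa_t=\sqrt{\|\mu^t\|_1}$ and $\lambda_t=\kappa_t/\sum_{t'}\kappa_{t'}$. Then $B=\sum_t\lambda_tB^t$ and $\mu=\sum_t\mu^t/\lambda_t$ satisfy $B^T\mu\ge\mathbf 1$ and $\|\mu\|_1=(\sum_t\kappa_t)^2$. By (2.1), every cover of $[n]$ has $\kappa$-cost at least one.

The set cover LP has integrality gap at most $H_n$ [16]. Normalizing an optimal dual solution gives a probability vector with $\nu(J)\le H_n\kappa(J)$ for all $J$. Consequently,
$$\nu\{j:(B^T\mu)_j\ge t\}\le H_n\sqrt{\|\mu\|_1/t}\qquad\forall B\in\mathcal U,\ \mu\ge0,\ t>0.\tag{2.2}$$

By homogeneity, assume $H_n\sqrt{\|\mu\|_1}=\phi$. Let $B^*$ maximize $\sum_j\nu_j(1-e^{-(B^T\mu)_j})$ over $\mathcal U$, and put $v=(B^*)^T\mu$. By (2.2), the maximum is at most $\int_0^\infty e^{-t}\phi\,t^{-1/2}dt=\sqrt\pi\phi$. First-order optimality and $te^{-t}\le1-e^{-t}$ give
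$$\sum_j\nu_je^{-v_j}(B^T\mu)_j\le\sum_j\nu_jv_je^{-v_j}\le\sqrt\pi\,\phi\qquad\forall B\in\mathcal U.$$
Take $J=\{j:v_j\ge1\}$, and use (2.2) and $e\sqrt\pi<5$. □

We use two known facts about univariate polynomials.

**Lemma 2 (A. A. Markov)** *A polynomial of degree $D$ that maps an interval of length $\ell$ into $[0,M]$ has derivative at most $D^2M/\ell$ in absolute value on that interval.*

**Lemma 3 (see Sachdeva and Vishnoi [23])** *For $\Lambda\ge1$ and $0<\epsilon\le1/2$, there is a polynomial $\psi$ of degree $O(\sqrt{\Lambda\log(1/\epsilon)}+\log(1/\epsilon))$ with $|\psi(t)-e^{-t}|\le\epsilon$ on $[0,\Lambda]$.*

By shifting and rescaling a more accurate approximation, we may also require either $0\le\psi\le1$ or $\psi(t)\ge e^{-t}$ on $[0,\Lambda]$.

## 3 Structural results on polynomial policies

Fix a power of two $\alpha=2^{t_0}$ with $2\le\alpha\le m$. Throughout this section,
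$$K=\frac m\alpha,\qquad s=\frac m{\alpha^2},\qquad L=\lceil10\log_2m\rceil,\qquad\eta=\frac{1}{10^6L^4},\qquad\bar y=\frac{\eta\,\nu}{5H_n^2\alpha}.$$
Lemma 1 says that for all $\mu\ge0$ and $\sigma>0$ there is a set $J$ with
$$\nu(J)\le\frac{\eta\|\mu\|_1}{\alpha\sigma},\qquad\sum_i\mu_i\sum_{j\notin J}B_{ij}\bar y_j\le\sigma\quad\forall B\in\mathcal U.\tag{3.1}$$

### 3.1 Stable repairs

We first split each row into parts according to how large their loads can be.

Apply (3.1) with $\mu=\mathbf 1$ and $\sigma=K$, and discard the resulting columns. They have $\nu$-mass at most $\eta$. On the remaining columns, the total load of all rows under $\bar y$ is always at most $K$.

Let $\bar k=\lceil\log_2K\rceil\le L/10$. For $0\le k<\bar k$, let $J_{ik}$ be given by (3.1) with $\mu=e_i$ and $\sigma=2^k$, and put $J_{i\bar k}=\emptyset$. Let $C_{ik}$ consist of the remaining columns $j$ for which $k$ is the least index with $j\notin J_{ik}$. The load of row $i$ on $C_{ik}$ is always at most $2^k$.

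For $k\ge1$ we have $C_{ik}\subseteq J_{i,k-1}$, so
$$\sum_i\sum_{k\ge1}2^k\nu(C_{ik})\le2\bar k\eta K.$$
Discard also every column $j$ with $\sum_{i,\,k\ge1:\,j\in C_{ik}}2^k>K$, and remove it from all the sets $C_{ik}$. The total discarded mass is at most $L\eta$.

**Definition 1 (Segments)** A *segment* is a pair $a=(i,k)$ with $k\ge1$. Its *level* is $k$. We write $C_a=C_{ik}$ and
$$\ell_a(B,F)=\sum_{j\in C_a\cap F}B_{ij}\bar y_j\qquad(F\subseteq[n]).$$

There are at most $mL$ segments, and each column belongs to at most $K/2^k$ segments of level $k$. Property (3.1) also holds for weights $\theta_a$ on segments, by taking $\mu_i=\sum_k\theta_{ik}$.

We now construct a repair for each set $R$ of segments. Write $R+a=R\cup\{a\}$ and $\|u\|^2=\sum_j\nu_ju_j^2$. Obtaining stability from strong convexity is a standard idea (see Bousquet and Elisseeff [13]), and our penalty resembles the Lipschitz extensions used in differential privacy [19]. The additional ingredient is a sum of penalties over several thresholds, which forces the last penalty to be negligible.

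**Lemma 4 (Stable repairs)** *Let $\sigma\ge2^{-2L}$ and $\delta=100L^2\eta/(\alpha\sigma)$. There are vectors $u^R\in[0,1]^n$, one for each set $R$ of segments, such that*

*(a) $\|u^R\|^2\le\delta|R|$;*

*(b) $\|u^{R+a}-u^R\|^2\le\delta$ for every segment $a$;*

*(c) $\sum_{a\in R}\min\{1,\ell_a(B,\{j:u^R_j<1/2\})\}\le\sigma$ for every $B\in\mathcal U$.*

*Proof* Let $\mathcal W$ be the set of non-negative matrices $(W_{aj})$ with row sums at most one for which some $B\in\mathcal U$ satisfies $W_{aj}\le B_{ij}\bar y_j\mathbb 1[j\in C_a]$ for all $a=(i,k)$ and $j$. Put $\tau=\sigma/(10L)$. For $u\in[0,1]^n$ and $t=0,\dots,4L$, define
$$\Gamma_t^R(u)=\min\Big\{\|\theta\|_1:\ \theta\in[0,1]^R,\ \ \sum_{a\in R}\sum_jW_{aj}(1-u_j-\theta_a)_+\le t\tau\ \ \forall W\in\mathcal W\Big\}.$$
This function is convex, lower semicontinuous and non-increasing in $u$. Since we can always take $\theta_a=1$,
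$$\Gamma^R_t\le|R|,\qquad\Gamma^R_t\le\Gamma_t^{R+a}\le\Gamma^R_t+1.$$
Let $u^R$ minimize
$$\Psi_R(u)=\|u\|^2+\frac{2\eta}{\alpha\tau}\sum_{t=0}^{4L}\Gamma^R_t(u)$$
over $[0,1]^n$. Part (a) follows from $\Psi_R(0)\le\delta|R|$. We also have $\Psi_R\le\Psi_{R+a}\le\Psi_R+\delta$. As $\Psi_R-\|\cdot\|^2$ is convex,
$$\|u^{R+a}-u^R\|^2\le\Psi_R(u^{R+a})-\Psi_R(u^R)\le\Psi_{R+a}(u^R)-\Psi_R(u^R)\le\delta,$$
which is (b).

For (c), write $u=u^R$, fix $t<4L$, and let $\theta$ attain $\Gamma^R_t(u)$. Apply (3.1) with weights $\theta$ and bound $\tau$. This gives a set $J$ with $\nu(J)\le\eta\Gamma^R_t(u)/(\alpha\tau)$. Let $u'$ equal one on $J$ and $u$ elsewhere. Then
$$1-u'_j\le(1-u_j-\theta_a)_++\theta_a\mathbb 1[j\notin J],$$
so $\Gamma^R_{t+1}(u')=0$. No other penalty increases. Therefore
$$0\le\Psi_R(u')-\Psi_R(u)\le\frac\eta{\alpha\tau}\big(\Gamma^R_t(u)-2\Gamma^R_{t+1}(u)\big).$$
It follows that $\Gamma^R_{4L}(u)\le mL2^{-4L}\le\tau$. Since the row sums of $W$ are at most one,
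$$\sum_{a\in R}\sum_jW_{aj}(1-u_j)\le(4L+1)\tau\le\sigma/2\qquad\forall W\in\mathcal W.$$
Given $B$, choose $W$ supported on $\{j:u_j<1/2\}$ whose row sums are the terms in (c). This proves (c). □

### 3.2 Sampling the loaded constraints

For a scenario $B$, we define a random sequence $\omega=(R_1,\dots,R_L)$ of sets of segments. Put $\sigma_t=2^{-t}s$, and note that $\sigma_L\ge2^{-2L}$. Each segment has a shrinking set of columns $F_a^t$, starting from $F_a^0=C_a$. Write
$$\ell_a^t=\ell_a(B,F_a^t),\qquad\pi_a^t=\big(1-e^{-\ell^0_a/\alpha}\big)\prod_{t_0\le t'<t}\big(1-e^{-\ell_a^{t'}}\big),$$
where an empty product equals one.

In round $t=1,\dots,L$, include each segment $a$ in $R_t$ independently with probability $\pi^t_a$. Using the vectors of Lemma 4 for $\sigma=\sigma_t$, define
$$J^t=\{j:u_j^{R_t}\ge1/4\},\qquad J^t_a=\{j:u^{R_t+a}_j\ge1/2\}\setminus J^t,\qquad F^t_a=F_a^{t-1}\setminus(J^t\cup J^t_a).$$
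Finally, put $J_a^{L+1}=[n]$ and $F_a^{L+1}=\emptyset$. All these sets are determined by $\omega$ alone.

The policy will always cancel the columns in $J^t$. It will cancel $J^t_a$ when $\ell_a^{t-1}$ is large. The next lemma bounds the cost, using a leave-one-out argument familiar from constraint sampling [15].

**Lemma 5** *For every $B\in\mathcal U$,*
$$\mathbb E\sum_a\pi^t_a\min\{1,\ell^t_a\}\le\sigma_t\qquad(0\le t\le L),\tag{3.2}$$
$$\mathbb E\,\nu(J^t)\le1600L^2\eta,\qquad\nu(J^t_a)\le\frac{1600L^2\eta}{\alpha\sigma_t}\qquad(1\le t\le L).\tag{3.3}$$

*Proof* For $t=0$, (3.2) follows from $\sum_a\ell_a^0/\alpha\le s$. For $t\ge1$, condition on the earlier rounds, and let $g_a(R)$ be the term of segment $a$ in Lemma 4(c). By construction, $\min\{1,\ell^t_a\}\le g_a(R_t+a)$. The set $R_t+a$ is independent of the event $a\in R_t$. Hence
$$\mathbb E\sum_a\pi^t_a\,g_a(R_t+a)=\mathbb E\sum_{a\in R_t}g_a(R_t)\le\sigma_t.$$

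If $t\le t_0$, then $\mathbb E|R_t|\le s\le\alpha\sigma_t$. If $t>t_0$, then $\pi^t_a\le\pi_a^{t-1}\min\{1,\ell_a^{t-1}\}$, so $\mathbb E|R_t|\le\sigma_{t-1}\le\alpha\sigma_t$. Now (3.3) follows from Lemma 4(a) and (b), because $\nu(J^t)\le16\|u^{R_t}\|^2$ and $\nu(J^t_a)\le16\|u^{R_t+a}-u^{R_t}\|^2$. □

The distribution of $\omega$ can be replaced by polynomials of low degree.

**Lemma 6 (Polynomial sampling)** *There are polynomials $P_\omega$ of degree $O(L^7(\sqrt K+s))$ such that, for every $B\in\mathcal U$,*
$$P_\omega(B)\ge0,\qquad\sum_\omega P_\omega(B)\le3,\qquad\sum_\omega\big(\Pr\nolimits_B(\omega)-P_\omega(B)\big)_+\le\frac14 .$$

We prove Lemma 6 in Appendix A.

### 3.3 Performance of polynomial policies

**Lemma 7 (Polynomial cancellation)** *For each $\omega$ and $j$ there is a polynomial $q_j^\omega:\mathcal U\to[0,1]$ of degree $O(L^5\sqrt K)$ such that, for every $B\in\mathcal U$,*

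*(a) $\sum_jB_{ij}\bar y_jq_j^\omega(B)\le L^2$ for all $i$ and all $\omega$;*

*(b) $\mathbb E\sum_j\nu_jq^\omega_j(B)\ge3/4$.*

*Proof* Let $\epsilon=2^{-2L}$. For each level $k$, let $\psi_k$ and $\psi'_k$ be $[0,1]$-valued approximations of $e^{-t}$ with error $\epsilon$, on $[0,2^k]$ and on $[0,2L(L+1)K/2^k]$ respectively. For a segment $a$ of level $k$, put
$$\chi_a^t=\big(1-\psi_k(\ell_a^t)\big)^{L+1}.$$
For fixed $\omega$, this is a polynomial in $B$ of degree $O(L^22^{k/2})$. Define
$$S_{jk}=\sum_{t=1}^{L+1}\ \sum_{\substack{a\text{ of level }k\\ j\in C_a\cap J^t_a}}\chi_a^{t-1}\ \in\ [0,(L+1)K/2^k].$$
Set $q_j^\omega=0$ if $j$ was discarded or lies in some $J^t$. Otherwise set
$$q_j^\omega=\prod_{k=1}^{\bar k}\psi'_k(2LS_{jk}).$$
The polynomial $\psi'_k$ has degree $O(L^{3/2}\sqrt{K/2^k})$, which gives the degree bound.

(a) If $\ell^t_a\ge L$, then $\chi^t_a\ge1-(L+1)(e^{-L}+\epsilon)\ge1/2$. Fix $a$, and let $t\le L+1$ be the first index with $\ell^t_a<L$. A column of $C_a\setminus F^t_a$ lies in $J^{t'}$ or $J_a^{t'}$ for some $t'\le t$, and $\chi_a^{t'-1}\ge1/2$. In either case $q^\omega_j\le e^{-L}+\epsilon\le1/K$. So the segment has load at most $L+1$ after cancellation. Adding the load on $C_{i0}$, row $i$ has load at most $1+\bar k(L+1)\le L^2$.

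(b) The loads $\ell^t_a$ are non-increasing in $t$, and $\alpha(1-e^{-\ell/\alpha})\ge1-e^{-\ell}$. Hence, for $0\le t\le L$,
$$\chi^t_a\le\big(1-e^{-\ell^t_a}\big)^{L+1}+(L+1)\epsilon\le\alpha\pi^t_a\min\{1,\ell^t_a\}+(L+1)\epsilon .$$
Since $mL(L+1)\epsilon\le2^{-L}\le\alpha\sigma_t$, inequality (3.2) gives $\mathbb E\sum_a\chi^t_a\le2\alpha\sigma_t$.

For columns not set to zero, $1-q^\omega_j\le\sum_k(2LS_{jk}+\epsilon)$. Using (3.3), we obtain
$$
\begin{aligned}
\mathbb E\sum_j\nu_j(1-q^\omega_j)&\le L\eta+\sum_{t=1}^L\mathbb E\,\nu(J^t)+L\epsilon+2L\sum_{t=1}^{L+1}\mathbb E\sum_a\nu(J^t_a)\chi_a^{t-1}\\
&\le L\eta+1600L^3\eta+L\epsilon+12800L^4\eta+4LK2^{-L}<\tfrac14 .
\end{aligned}
$$
□

**Theorem 1** *For all $m,n\ge2$ and $D\ge0$,*
$$\mathcal R_{D,1}(m,n)=O\big(\Phi(m,D)\log^{20}m\,\log^2n\big).$$

*Proof* Consider the policy
$$y_j(B)=\frac{\bar y_j}{3L^2}\sum_\omega P_\omega(B)\,q_j^\omega(B).$$
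By Lemmas 6 and 7(a), it is feasible on all of $\mathcal U$. By Lemmas 6 and 7(b), its value in every scenario is at least
$$\frac{\eta}{15L^2H_n^2\alpha}\Big(\frac34-\frac14\Big)=\Omega\Big(\frac1{\alpha L^6H_n^2}\Big).$$
Its degree is at most $C_1L^7(\sqrt{m/\alpha}+m/\alpha^2)$ for an absolute constant $C_1$.

For $D\ge1$, let $\alpha$ be the least power of two with
$$\alpha\ge2+4C_1^2L^{14}m/D^2+\sqrt{2C_1L^7m/D}.$$
Then $\alpha=O(L^{14}\Phi(m,D))$. If $\alpha\le m$, the policy above has degree at most $D$ and the required ratio. If $\alpha>m$ or $D=0$, use a static policy. Its ratio is at most $m$ (see [11], or Proposition 1 below with $D=0$). □

## 4 Lower bounds for polynomial policies

The instances constructed in this section have no first stage, and $h=\mathbf 1$, $d=\mathbf 1$.

### 4.1 Low degree and convex pieces

**Lemma 8** *If a policy $y$ of degree $D$ satisfies $y(B)\ge0$ and $By(B)\le r$ on a convex set $\mathcal V\subseteq\mathbb R_+^{m\times n}$, then*
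$$By(B^0)\le(D+1)^2r\qquad\forall B,B^0\in\mathcal V.$$
*In particular, every instance of (1.1) satisfies $z_{D,p}\le(D+1)^2z_{0,p}$, and the comparison holds for each fixed choice of convex pieces.*

*Proof* Let $B^t=(1-t)B^0+tB$. For $t\in[0,1]$ we have $0\le tB\le B^t$, so the polynomial $t\,(By(B^t))_i$ takes values in $[0,r_i]$. Its degree is at most $D+1$, and its derivative at zero is $(By(B^0))_i$. Apply Lemma 2. For the last statement, keep $x$ and use the static solution $y^l(B^0)/(D+1)^2$ on piece $l$, for any $B^0\in\mathcal U_l$. □

We combine this with the diagonal uncertainty set used in [11, 17].

**Theorem 2** *For all $D\ge0$, $p\ge1$ and $n\ge m$,*
$$\mathcal R_{D,p}(m,n)=\Omega\left(\frac m{(D+1)^2\log^2m\,\log2p}\right).$$

*Proof* Let $\mathcal U=\{\mathsf{diag}(\xi):\xi\ge0,\ \|\xi\|_1\le1\}$. Then $z_{\mathsf{AR}}=\min_\xi\sum_i1/\xi_i=m^2$. By Lemma 8, a policy of value $(D+1)^2v$ yields at most $p$ non-negative vectors, each of sum at least $v$, such that every scenario admits one of them.

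For each vector, there is a $k$ such that $k$ of its coordinates are at least $v/(kH_m)$. Otherwise, summing the sorted coordinates would give less than $v$. Group the vectors by $b=\lfloor\log_2k\rfloor$. By random sampling and a union bound, some set of at most $m2^{-b}(1+\ln2p)$ indices meets the $k$ selected coordinates of every vector in group $b$.

For each group, spread mass $1/(1+\log_2m)$ uniformly on this set, and let $\xi$ be the sum. Under $\mathsf{diag}(\xi)$, each vector loads some row by at least
$$\frac{v}{2mH_m(1+\log_2m)(1+\ln2p)}.$$
This quantity must be at most one, which proves the theorem. □

### 4.2 High degree

The second lower bound uses a different instance. Each basic scenario overloads many rows through a small set of columns, which an adjustable policy simply cancels. A polynomial policy cannot tell from the entries of a column whether to cancel it, because those entries are tiny compared with their range. There are also too many basic scenarios for it to infer the answer from the other columns.

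**Theorem 3** *For all $D\ge0$ and $n\ge m^5$,*
$$\mathcal R_{D,1}(m,n)=\Omega\left(\frac1{\log^{3/2}m}\sqrt{\frac m{D+1}}\right).$$

*Proof* Let $C_2$ be a sufficiently large absolute constant. Let $g\ge2$ be the largest power of two with
$$2C_2g^2(D+1)\ln m\le m.$$
If there is no such $g$, the claim is trivial. Put
$$k=\lfloor m/g\rfloor,\qquad w=m^4,\qquad\theta=\frac1{4g},\qquad M=\frac{\theta w}g,\qquad\gamma=6+\ln g.$$
We use $kw\le m^5$ columns, and write $n=kw$ for the rest of the proof. Form $k$ disjoint groups, each with $g$ rows and $w$ columns.

A *word* $\zeta=(f,S)$ specifies a row $f(b)$ of each group $b$ and a bit $S_j$ for each column. The matrix $B^\zeta$ has entry $S_j$ in position $(f(b),j)$ for $j$ in group $b$, and zeros elsewhere. Let $B^{\zeta,j}$ be $B^\zeta$ with column $j$ set to zero. In a random word, the rows $f(b)$ are uniform, each bit has mean $\theta$, and all choices are independent.

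*Step 1: choosing the words.* For a polynomial map $y$ of degree $D$, put
$$G_y(\zeta)=\sum_j(S_j-\theta)\,y_j(B^{\zeta,j}).$$
This function has mean zero. It is a sum of functions that each depend on at most $2D+1$ of the $k+n$ choices.

Generate each choice from a uniform element of a field $\mathbb F$ of characteristic two with $k+n\le|\mathbb F|\le2(k+n)$. On every coset of the Reed–Solomon code of length $k+n$ and dimension $2D+1$, any $2D+1$ coordinates are independent and uniform. So $G_y$ has mean zero on every coset, and each coset contains a point with $G_y\ge0$. Thus
$$\Pr(G_y\ge0)\ge\beta:=|\mathbb F|^{-(2D+1)}.$$

The functions $G_y$ form a vector space of dimension at most $\Delta=n(mn+1)^D$, so the sets $\{G_y\ge0\}$ have VC-dimension at most $\Delta$. By the $\varepsilon$-net theorem [18], $O((\Delta/\beta)\log(\Delta/\beta))$ independent random words meet all these sets with probability at least $0.9$.

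Sample $N=\lfloor m^{C_2(D+1)}\rfloor$ words. This is enough for the net property, and $g\ln N\le k$. With positive probability the sample has the following three properties.

(i) For every $y$ of degree $D$, some sampled word has $G_y(\zeta)\ge0$.

(ii) Each sampled word has at most $2\theta w$ ones in each group.

(iii) Every set $Z$ of at most $g$ sampled words satisfies $\sum_b\max_i|\{\zeta\in Z:f_\zeta(b)=i\}|\le\gamma k$.

Indeed, by the Chernoff bound, (ii) fails with probability at most $Nke^{-\theta w/3}<0.1$. For (iii), fix $g$ words and one row in each group. The number of matches is binomial with mean $k$, so it exceeds $\gamma k$ with probability at most $e^{(e-1-\gamma)k}$. There are at most $N^gg^k$ choices, so (iii) fails with probability at most $e^{-3k}<0.1$.

Fix such a sample. Let $\mathcal U$ consist of all $B$ with
$$0\le B\le\sum_\zeta\lambda_\zeta B^\zeta+X,$$
where $\lambda$ is a probability vector on the sample and $X\ge0$ has row sums at most $M$. This set is compact, convex and down-monotone.

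*Step 2: the adjustable value.* Given $\lambda$ and $X$, sort the words by decreasing weight and cut the list into consecutive blocks $Z_0,Z_1,\dots$ of size $g$, the last possibly shorter. Each weight in $Z_l$, $l\ge1$, is at most $\lambda(Z_{l-1})/g$. By (iii),
$$\sum_b\max_i\lambda\{\zeta\notin Z_0:f_\zeta(b)=i\}\le\gamma k/g.$$
So the maximum is at most $2\gamma/g$ in at least half of the groups.

In those groups, select the columns where all words of $Z_0$ have bit zero. By (ii), there are at least $w/2$ per group. Put $y_j=1/(5\gamma M)$ on the selected columns and zero elsewhere. Every row has load at most
$$\frac{2\theta w\cdot2\gamma/g+M}{5\gamma M}\le1.$$
Therefore
$$z_{\mathsf{AR}}\ge\frac{kw}{20\gamma M}=\frac{gk}{20\gamma\theta}.\tag{4.1}$$

*Step 3: polynomial policies.* Let $y$ be a feasible policy of degree $D$. Since $Me_ie_j^T\in\mathcal U$, Lemma 8 gives $0\le y_j\le(D+1)^2/M$ on $\mathcal U$. For a sampled word, $B^{\zeta,j}+te_ie_j^T\in\mathcal U$ for $0\le t\le M$, and $M\ge1$. By Lemma 2,
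$$\sum_j\big|y_j(B^\zeta)-y_j(B^{\zeta,j})\big|\le\frac{kw(D+1)^4}{M^2}=k\Big(\frac{2g(D+1)}m\Big)^4\le k.$$
Take the word given by (i). Then
$$\theta\sum_jy_j(B^\zeta)\le\sum_jS_jy_j(B^\zeta)+k\le2k,$$
because the middle sum is the total load of the $k$ rows $f(b)$. Hence $z_{D,1}\le2k/\theta$. By (4.1), the ratio is at least $g/(40\gamma)$. □

Theorems 1–3 together give the following.

**Theorem 4 (Main result)** *For all $m\ge2$, $n\ge m^5$ and $D\ge0$,*
$$\Omega\left(\frac{\Phi(m,D)}{\log^2m}\right)\le\mathcal R_{D,1}(m,n)\le O\big(\Phi(m,D)\log^{20}m\,\log^2n\big).$$
*If $D+1\le m^{1/3}$, then for every number $p$ of convex pieces,*
$$\mathcal R_{D,p}(m,n)=\Omega\left(\frac{\Phi(m,D)}{\log^2m\,\log2p}\right).$$

*Proof* The upper bound is Theorem 1. For the lower bound, take the largest of $1$ and the bounds of Theorems 2 and 3. When $D+1\le m^{1/3}$, the term $m/(D+1)^2$ is the largest in $\Phi$, so Theorem 2 alone suffices. □

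### 4.3 Exponentially many columns

The dependence on $n$ in Theorem 1 cannot be removed altogether.

**Proposition 1** *For all $n$ and $D$,*
$$\mathcal R_{D,1}(m,n)\le\frac{m+D}{D+1}H_{D+1}.$$
*For $n\ge2^m$ and all $p$, even if the pieces are allowed to be non-convex,*
$$\mathcal R_{D,p}(m,n)=\Omega\left(\frac m{D\log m+\log2p}\right).$$

We prove Proposition 1 in Appendix B.

## 5 Conclusions

We have determined the worst-case performance of polynomial policies for two-stage robust packing, at every degree and up to polylogarithmic factors. With polynomially many columns (at least $m^5$), and ignoring logarithms, a ratio $\alpha$ requires degree $\sqrt{m/\alpha}+m/\alpha^2$, and this degree suffices. The two terms meet at degree $m^{1/3}$. Up to that point, the diagonal set is essentially the hardest instance, and polynomially many convex pieces do not change the answer.

We have not determined the effect of pieces above degree $m^{1/3}$ when $n$ is polynomial, since Theorem 3 concerns a single polynomial. We have also made no attempt to optimize the logarithmic factors, and we do not give an efficient algorithm for computing the policy of Theorem 1.

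## A Proof of Lemma 6

We generate $\omega$ by a fixed schedule of *experiments*. Each experiment draws independent Poisson variables, one per segment. Given the earlier outcomes, their means are linear functions of $B$ that are non-negative on $\mathcal U$. The plan of drawing a sample and then searching within it at square-root cost is borrowed from the collision algorithm of Brassard et al. [14], viewed through the polynomial method [5]. No result on quantum computation is needed.

*Generating $R_t$.* First draw Poisson variables with means $\ell^0_a/\alpha$, and keep the segments with a positive count. The total mean of this *initial experiment* is at most $s$.

Next, for $t'=t_0,\dots,t-1$, thin the current set by keeping each segment $a$ with probability $1-e^{-\ell_a^{t'}}$. To do so, run a Poisson process of rate $\ell=\ell_a^{t'}$ on $(0,1]$ for each current segment, and keep the segment if the process has a point. Observe these processes in $\bar k+1$ *thinning experiments*, on the intervals
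$$(0,2^{-\bar k}],\quad(2^{-\bar k},2^{1-\bar k}],\quad\dots,\quad(1/2,1].$$
Stop observing a segment after the first interval in which it has a point.

The expected count of a current segment is $2^{-\bar k}\ell$ in the first interval, and $\tau\ell e^{-\tau\ell}$ in an interval $(\tau,2\tau]$. Both are at most $\min\{1,\ell\}$. Given the earlier rounds, segment $a$ enters thinning $t'$ with probability $\pi_a^{t'}$. By (3.2), each thinning experiment therefore has expected total count at most $\sigma_{t'}\le s/\alpha$. For every history and every $B\in\mathcal U$, its total mean is at most $K$.

This procedure gives $R_t$ the required distribution. Over all rounds there are at most $L^3$ experiments.

*Truncation.* Assign to each experiment a cap $b$ on its total count and a bound $\Lambda$ on its total mean:
$$(b,\Lambda)=\begin{cases}(\lceil4L^3s\rceil,\ \max\{1,s\})&\text{for an initial experiment},\\(\lceil4L^3s/\alpha\rceil,\ K)&\text{for a thinning experiment}.\end{cases}$$
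Each cap is exceeded with probability at most $1/(4L^3)$. So all caps are respected with probability at least $3/4$.

*Approximation.* In an experiment with means $\lambda_a(B)$, the outcome $(N_a)$ has probability
$$e^{-\sum_a\lambda_a(B)}\prod_a\frac{\lambda_a(B)^{N_a}}{N_a!}.$$
Give weight zero to outcomes that exceed the cap. For the others, replace the exponential by a polynomial $\psi$ from Lemma 3 with
$$e^{-t}\le\psi(t)\le e^{-t}+\epsilon\ \text{ on }[0,\Lambda],\qquad\epsilon=\frac1{3L^3\Lambda^b}.$$
These weights dominate the corresponding probabilities. Their sum is at most
$$1+\epsilon\sum_{l\le b}\frac{\Lambda^l}{l!}\le1+L^{-3}.$$
Since $\log(1/\epsilon)=O(bL)$ and $Ks/\alpha=s^2$, each weight has degree
$$O\big(bL+\sqrt{\Lambda bL}\big)=O\big(L^4(\sqrt K+s)\big).$$

Let $P_\omega$ be the sum, over all sequences of outcomes that produce $\omega$, of the product of their weights. It is non-negative on $\mathcal U$ and has the stated degree. The sum of all $P_\omega$ is at most $(1+L^{-3})^{L^3}<3$. Finally, $P_\omega(B)$ is at least the probability of producing $\omega$ while respecting all caps, which gives the last inequality of the lemma. □

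## B Proof of Proposition 1

*Upper bound.* Use the normalization of Section 2. Let $N$ be a positive integer vector with $\|N\|_1\le m+D$. By (2.1), $\min_j(B^TN)_j\le m+D$ for every $B\in\mathcal U$. The minimax theorem then gives a probability vector $y^N$ with $N^TBy^N\le m+D$ for all $B\in\mathcal U$.

Start from $N^0=\mathbf 1$. At step $t=0,\dots,D$, increase coordinate $i$ by one with probability $N^t_i(By^{N^t})_i/(m+D)$, and do nothing with the remaining probability. The map
$$y(B)=\mathbb E\sum_{t=0}^Dy^{N^t}$$
is a polynomial of degree at most $D$. It is non-negative on $\mathcal U$ and has value $D+1$. Importance weighting, as in bandit algorithms [1], gives
$$(By(B))_i=(m+D)\,\mathbb E\sum_{t=0}^D\frac{\mathbb 1[\text{step }t\text{ increases }i]}{N^t_i}\le(m+D)H_{D+1}.$$
Dividing $y$ by $(m+D)H_{D+1}$ proves the bound.

*Lower bound.* Take one column for each $F\subseteq[m]$ of size $\lfloor m/2\rfloor$, with $h=\mathbf 1$, $d=\mathbf 1$ and no first stage. Let $B_{iF}=\xi_i\mathbb 1[i\in F]$, where $\xi\ge0$ and $\|\xi\|_1\le1$. Using the column formed by the smallest coordinates of $\xi$ shows that $z_{\mathsf{AR}}\ge m/2$.

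Consider a policy of degree $D$ with $p$ arbitrary pieces and value $V>0$. Its outputs $y(\xi)$ span a space of dimension at most $\Delta=p(m+1)^D$. Let $t=\lceil18\ln2\Delta\rceil$, and let $\xi$ be the empirical distribution of $t$ independent uniform rows.

Among the finitely many vectors $\hat y(\xi)=y(\xi)/\|y(\xi)\|_1$, choose a basis of their span with maximum volume. By Cramer's rule, every $\hat y(\xi)$ has coefficients in $[-1,1]$ in this basis, which is thus a barycentric spanner [3]. So the sum $v$ of the basis vectors satisfies $\hat y(\xi)\le v$ and $\|v\|_1\le\Delta$.

Let $X_F$ count the samples that lie in $F$. Since $|F|\ge m/3$, Hoeffding's inequality gives $\Pr(X_F\le t/6)\le e^{-t/18}$. Hence
$$\mathbb E\sum_F\hat y_F(\xi)\,\mathbb 1[X_F\le t/6]\le\Delta e^{-t/18}\le\tfrac12 .$$
For some sample, therefore, $\sum_Fy_F(\xi)X_F\ge Vt/12$. Each sampled row $i$ has $\xi_i\ge1/t$, so feasibility gives $\sum_{F\ni i}y_F(\xi)\le t$. Summing over the samples gives $\sum_Fy_F(\xi)X_F\le t^2$. Thus $V\le12t$, and the ratio is at least $m/(24t)$. □
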